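# How Many Samples Does the Temperature Cost in a Softmax Mixture of Experts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense-to-sparse mixture of experts (MoE) blends the outputs of its experts with softmax weights, and lowers the temperature $\tau$ until a single expert is selected. Existing parameter estimation theory for this gate fixes the dimension $d$ and keeps $\tau$ away from zero. We analyze the regression MoE with linear experts and Gaussian inputs uniformly in $d$ and $\tau$, including $\tau=0$. From $n$ samples, the minimax rates are $\sqrt{d/n}$ for the experts and $\sqrt{\tau d/n}+d/n$ for the router. Hence, when $\tau\ll d/n$, no method can locate the thin layer in which the gate is soft. Our main result is that the width of this layer can still be measured. For $n\ge d^{1+\eta}$, with any fixed $\eta>0$, the smallest temperature that can be estimated, or told apart from zero, is

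$$\frac{d^{\gamma+o(1)}}{n},\qquad \gamma=\min\Big\{\frac12,\ \frac{4}{4+s^2}\Big\}.$$

Here $s$ measures how fast neighboring experts move apart along their common boundary, in units of the noise. The exponent has a phase transition at $s=2$. It is attained by an estimator that is given none of the parameters, and the matching lower bound holds locally at every model in the class.

## 1 Introduction

A mixture of experts (Jacobs et al., 1991) combines several predictors through an input-dependent gate. Sparse gates (Shazeer et al., 2017) save computation by evaluating few experts per input. The dense-to-sparse gate of Nie et al. (2022) moves from the first kind to the second by lowering a softmax temperature.

Nguyen, Akbarian and Ho (2024) asked whether this temperature is sample efficient. For the Gaussian MoE, they found parameter rates slower than any polynomial, and proposed an activation gate as a remedy. The obstruction is that rescaling the router and the temperature together leaves the model unchanged. Their parameter space is compact and their dimension is fixed, so the sparse limit is outside their analysis. They also left open the deterministic model used in practice, in which the outputs of the experts are averaged and fitted by least squares.

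Nguyen, Ho and Rinaldo (2024) treat least squares at a fixed temperature, and Pham et al. (2026) study temperature in sigmoid gates. Rastegar (2026) analyzes the zero-temperature limit of the population objective. Ghosh et al. (2026) bound the prediction error of dense and sparse gates, and Nguyen, Le, Rinaldo and Ho (2026) study expert recovery under both.

The closest quantitative results concern binary regression with Gaussian inputs. There, Kuchelmeister and van de Geer (2024) and Hsu and Mazumdar (2024) obtain the rate $\sqrt{\tau d/n}+d/n$ for the direction, up to logarithms, and Chen and Mazumdar (2026) study optimal estimation of the inverse temperature. The guarantee of Kuchelmeister and van de Geer for the scale requires $\tau\gtrsim d\log n/n$. The rate $1/n$ for a hard threshold is classical (Chan, 1993).

We determine the cost of the temperature in the deterministic MoE, once the scale of the router is fixed. The answer comes from blended outputs, which occur neither in binary regression nor in the Gaussian MoE.

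**Problem setup.** We observe $n$ independent copies of

$$X\sim N(0,I_d),\qquad Y=f_{G_*}(X)+\sqrt\nu\,Z,$$

where $Z\sim N(0,1)$ is independent of $X$ and $\nu$ is unknown. For $G=((w_j,\beta_j,a_j,b_j)_j,\tau)$,

$$f_G(x)=\sum_j\pi_j(x)m_j(x),\qquad \pi_j(x)=\frac{e^{\ell_j(x)/\tau}}{\sum_l e^{\ell_l(x)/\tau}},$$

with logits $\ell_j(x)=w_j^\top x+\beta_j$ and experts $m_j(x)=a_j^\top x+b_j$. At $\tau=0$, the gate selects the largest logit. Let $W$ be the matrix with columns $w_j$.

**Assumptions.** Fix $k\ge2$ and $K\ge1$, and let $\nu\in[1/K,K]$. The class $\mathcal G_k(K)$ consists of all $G$ with between $2$ and $k$ experts such that:

**(A.1)** $|\beta_j|,\|a_j\|,|b_j|\le K$ and $0\le\tau\le K$;

**(A.2)** $\sum_jw_j=0$, $\sum_j\beta_j=0$ and $\|W\|_F=1$;

**(A.3)** $\|Wz\|\ge\|z\|/K$ whenever $\sum_jz_j=0$;

**(A.4)** $\mathbb E[(m_i(X)-m_j(X))^2\mid\ell_i(X)=\ell_j(X)]\ge K^{-2}$ for all $i\ne j$.

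Assumption (A.2) removes the translation and scale invariances, so $\tau$ is the width of the layer in which experts are blended. By (A.3), every two experts share a boundary. By (A.4), they do not agree identically on it. The true number of experts is unknown.

**Least squares estimation.** Let $\mathcal N_n$ be a maximal subset of $\mathcal G_k(K)$ whose regression functions are more than $\sqrt{d/n}$ apart in $L^2$. This set is finite, and we define

$$\widehat G_n\in\operatorname*{arg\,min}_{G\in\mathcal N_n}\sum_{t=1}^n(Y_t-f_G(X_t))^2 .$$

**Technical challenges.**

**(C.1) The layer cannot be located.** The router is uncertain at scale $d/n$. About $d$ observations lie within that distance of a boundary, and only about $n\tau$ of them are blended. We must count those without knowing which they are.

**(C.2) The uncertainty is shared.** A two-point argument gives only the threshold $1/n$. A lower bound that grows with $d$ has to average over routers, and this makes the observations dependent.

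**Main contributions.**

**1. Experts and router.** We characterize the $L^2$ distance between two models up to constants, at all temperatures. This gives minimax rates without logarithmic factors.

**2. Temperature.** We prove matching upper and lower bounds for the exponent $\gamma$. Estimating the temperature to a fixed relative accuracy costs $d^{\gamma+o(1)}/\tau$ samples whenever this exceeds $d^{1+\eta}$. Locating the router to accuracy $\tau$ costs $d/\tau$.

*Table 1. Minimax errors for the experts and router, and the smallest measurable temperature.*

| Contrast | Experts | Router | Temperature threshold |
|---|---|---|---|
| $s\le2$ | $\sqrt{d/n}$ | $\sqrt{\tau d/n}+d/n$ | $d^{1/2+o(1)}/n$ |
| $s>2$ | $\sqrt{d/n}$ | $\sqrt{\tau d/n}+d/n$ | $d^{4/(4+s^2)+o(1)}/n$ |

Several ingredients come from earlier work. The split between a bulk test and a tail test is familiar from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014). Restricting to a band around a pilot boundary follows Balcan et al. (2007), and our bulk score is orthogonal to high order in the sense of Mackey et al. (2018). Kong and Valiant (2018) showed that a noise level can be cheaper to estimate than the regression vector, and used a random regression vector to imitate noise.

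**Outline.** Section 2 treats the experts and the router, and Section 3 the temperature. Sections 4 and 5 discuss implications and limitations. All proofs are in the supplementary material.

**Notations.** A double subscript denotes a difference, as in $\ell_{ij}=\ell_i-\ell_j$ and $m_{ij}=m_i-m_j$. We write $\sigma(u)=1/(1+e^{-u})$, with $\sigma(u/0)=\mathbf 1\{u>0\}$, and $\varphi$ for the standard normal density. Constants $c,C$, and those hidden in $\lesssim$, depend only on $k,K$ and on the tolerances $\eta,\epsilon$ when present. Outside Appendix A, $o(1)$ refers to $d\to\infty$, uniformly in $n$ and in the model.

## 2 Experts and Router

**Loss function.** If $G,G'$ have equally many experts, let $\rho$ be the Euclidean distance between their expert parameters $(a_j,b_j)_j$. Let $\delta$ be the distance between their gate parameters $(W,\beta,\tau)$. Define

$$\mathcal D(G,G')=\min_{\text{relabelings}}\Big[\rho^2+\frac{\delta^2}{\tau+\tau'+\delta}\Big],$$

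with $0/0=0$. If the numbers of experts differ, put $\mathcal D=1$. The gate term is quadratic for errors smaller than the temperature and linear for larger ones.

**Theorem 2.1.** *For all $G,G'\in\mathcal G_k(K)$,*

$$\mathcal D(G,G')\lesssim\mathbb E\min\{(f_G-f_{G'})^2(X),1\}\le\mathbb E(f_G-f_{G'})^2(X)\lesssim\mathcal D(G,G').$$

The proof is in Appendix A.1. A local entropy argument in the manner of Le Cam (1973) then gives the following rate.

**Theorem 2.2.** *For $G_*\in\mathcal G_k(K)$, $n\ge d$ and $T\ge1$,*

$$\mathbb P\big(\mathcal D(\widehat G_n,G_*)>Td/n\big)\le C/T .$$

The proof is in Appendix A.2. To read off individual rates, put $r=d/n$ and suppose that $\mathcal D(G,G_*)\le Tr<1$. The numbers of experts then agree. Since $|\tau-\tau_*|\le\delta$, solving a quadratic inequality gives, after relabeling,

$$\rho\le\sqrt{Tr},\qquad \delta\le\sqrt{2Tr\min\{\tau,\tau_*\}}+2Tr. \tag{1}$$

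**Theorem 2.3.** *Let $G_0\in\mathcal G_k(K)$ have temperature $\tau$, and let $n\ge d\ge C$. For every estimator, there is a model in $\mathcal G_k(2K)$ with temperature $\tau$ under which the expert error is at least $c\sqrt{d/n}$ with probability at least $1/2$. The same holds for the error in $W$, with the bound $c(\sqrt{\tau d/n}+d/n)$.*

The proof is in Appendix A.3. Thus (1) is sharp for the experts and the router. For the temperature, it is informative only when $\tau_*\gtrsim d/n$.

## 3 Temperature

**Definition 3.1 (Boundary contrast).** For $i\ne j$, let

$$\mathcal C_{ij}=\{x: w_i^\top x=w_j^\top x\ge w_l^\top x\text{ for all }l\}$$

be the cone of directions in which the boundary between experts $i$ and $j$ extends. Set

$$s(G,\nu)=\max_{i\ne j}\ \max_{x\in\mathcal C_{ij},\,\|x\|\le1}\frac{|a_{ij}^\top x|}{\sqrt\nu},\qquad \gamma(G,\nu)=\min\Big\{\frac12,\frac4{4+s(G,\nu)^2}\Big\}.$$

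**Example.** With two experts, $s\sqrt\nu$ is the length of the component of $a_1-a_2$ orthogonal to $w_1-w_2$. Experts with equal slopes have $\gamma=1/2$. Contrasts $s=4$ and $s=6$ give $\gamma=1/5$ and $\gamma=1/10$.

Here is the heuristic behind the exponent. About $n\tau$ blended observations are hidden among $d$ unblended ones, so an average detects them when $n\tau\gg\sqrt d$.

Alternatively, look only at inputs at distance $\sqrt{2\alpha\log d}$ along the steepest direction of a boundary. These form a fraction $d^{-\alpha}$ of the observations. There, an unblended response falls halfway between the two experts with probability $d^{-\alpha s^2/4}$. Such false alarms disappear once $\alpha>4/(4+s^2)$, while $n\tau d^{-\alpha}$ blended responses remain.

### 3.1 Upper Bound

**Estimator.** Fix $\eta,\epsilon\in(0,1)$ and split the sample into three equal blocks. Compute the least squares estimator $\widehat G$ on the first. Let $\hat\nu$ be its mean squared residual on the second, clipped to $[1/K,K]$. Hats denote quantities computed from $(\widehat G,\hat\nu)$.

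If $d\le d_0$ or $\hat\tau\ge C_1d/n$, return $\widetilde\tau=\hat\tau$. The constants $d_0,C_1$ are chosen in the proof. Otherwise, put $L=(\log d)^2$ and $h=L^2d/n$, and let $P$ project onto the span $\mathcal U$ of all $\hat w_j,\hat a_j$. Choose a pair $i\ne j$ and a center $z\in\mathcal U$ such that

$$\hat\ell_i(z)=\hat\ell_j(z)\ge\hat\ell_l(z)+1\quad\text{for all }l\ne i,j, \tag{2}$$

and define the window $\chi(x)=(1-\|Px-z\|/c_0)_+$ for a small constant $c_0\le1/8$. The center and the score $\Lambda$ depend on the estimated contrast.

**(i) Bulk score, for $\hat s\le2$.** Take $\|z\|\le C$, with $|\hat m_{ij}|\ge c$ on the window. Let $q=\lceil3/\eta\rceil$, expand $\sin^{2q}\theta=\sum_{l=0}^q\lambda_l\cos(2l\theta)$, and put $\omega(x)=\pi/\hat m_{ij}(x)$. Define

$$\Lambda(x,y)=\sum_{l=0}^q\lambda_l\,e^{2l^2\omega(x)^2\hat\nu}\cos\big(2l\omega(x)(y-\hat m_j(x))\big).$$

**(ii) Tail score, for $\hat s>2$.** Let the pair $i,j$ and the unit vector $e\in\widehat{\mathcal C}_{ij}$ attain $\hat s$. Take $z$ within distance $C$ of $\sqrt{2\hat\gamma\log d}\,e$, and define

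$$\Lambda(x,y)=\Big(1-\Big|y-\frac{\hat m_i(x)+\hat m_j(x)}2\Big|\Big)_+ .$$

In both cases, let $\Psi(x,\mu,v)=\chi(x)\,\mathbb E\Lambda(x,\mu+\sqrt vZ)$, with value zero off the window. Let $X^\circ$ be the projection of $X$ onto $\{\hat\ell_{ij}=0\}$, and let $\hat p$ be the density of $\hat\ell_{ij}(X)$ at zero. The normalization

$$\kappa=\hat p\ \mathbb E\int_{-L}^L\Psi\big(X^\circ,\hat m_j(X^\circ)+\sigma(u)\hat m_{ij}(X^\circ),\hat\nu\big)\,du$$

depends only on the first two blocks. Return

$$\widetilde\tau=\frac3{n\kappa}\sum_{t\in\text{block }3}\mathbf 1\{|\hat\ell_{ij}(X_t)|\le h\}\,\chi(X_t)\Lambda(X_t,Y_t).$$

**Theorem 3.2.** *For every $G_*\in\mathcal G_k(K)$, $\nu\in[1/K,K]$ and $n\ge Cd^{1+\eta}$, with probability at least $1-\epsilon$,*

$$|\widetilde\tau-\tau_*|\le\epsilon\,\tau_*+C\,\frac{d^{\gamma(G_*,\nu)+\eta}}{n}.$$

The proof is in Appendix B.1. The bound includes $\tau_*=0$, so it also separates sparse gates from gates whose temperature is above the threshold.

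### 3.2 Lower Bound

The exponent cannot be improved near any model, even when the experts and the noise variance are known. Given $G_0\in\mathcal G_k(K)$, let $\mathcal B$ consist of the models in $\mathcal G_k(2K)$ that have the experts of $G_0$, have $(W,\beta)$ within $1/\log d$ of those of $G_0$, and have any temperature.

**Theorem 3.3.** *Fix $\eta\in(0,1)$. Let $n\ge d$ and $0<\tau_0\le d^{\gamma(G_0,\nu)-\eta}/n$. Then every test $\phi$ and every estimator $\bar\tau$ satisfy*

$$\sup_{G\in\mathcal B:\ \tau=0}\mathbb P_G(\phi=1)+\sup_{G\in\mathcal B:\ \tau\in[\tau_0/2,\tau_0]}\mathbb P_G(\phi=0)\ge1-o(1),$$

$$\sup_{G\in\mathcal B:\ \tau\in[\tau_0/4,\tau_0]}\mathbb P_G\big(|\bar\tau-\tau|>\tau/4\big)\ge\frac12-o(1).$$

The proof is in Appendix B.2. It resolves (C.2) as follows. When fewer than $d$ observations lie near the boundaries, a random perturbation of the router contains an independent perturbation of each of their logits. The problem then becomes one of sparse mixture detection.

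## 4 Practical Implications

**1. Expert selection.** By (1) and (3) below, the fitted and true routers choose different top experts with probability $O_P(\sqrt{\tau_*d/n}+d/n)$. In this model a lower temperature makes selection easier, and polynomial rates need no activation in the gate.

**2. Checking sparsity.** A gate can be shown to be soft with about $d^{1-\gamma}$ times fewer samples than are needed to find where it is soft. This factor is at least $\sqrt d$.

**3. Specialization.** Up to $s=2$, more diverse experts leave the exponent unchanged. Beyond it, they reduce the cost by a power of $d$, and the information comes from rare inputs on which neighboring experts disagree strongly.

## 5 Concluding Remarks

We have identified the smallest measurable temperature of a deterministic dense-to-sparse MoE as $d^{\gamma+o(1)}/n$, together with the minimax rates for its other parameters.

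Some questions remain. The threshold is sharp only up to $d^{o(1)}$, and the upper bound needs $n\gtrsim d^{1+\eta}$. The formula for $\gamma$ uses linear experts and the Gaussian tails of both the input and the noise. Our first stage is an exhaustive search, although any pilot with the accuracy (1) can replace it.

Finally, (A.3) and (A.4) exclude duplicated experts and experts confined to thin slabs. Such experts can imitate blending, so the fully over-specified problem may have different exponents.

---

# Supplementary Material

Appendix A proves the results of Section 2, Appendix B those of Section 3, and Appendix C identifiability. We use two elementary facts throughout.

First, by (A.3), $W^\top$ has a right inverse of norm at most $K$ on the vectors with zero sum. In particular, any centered vector of logits is attained at some input.

Second, let $u,g$ be affine functions of $X$ with coefficients of norm at most $C$, and let the slope of $u$ have norm at least $c$. Let $\Pi$ be a product of boundedly many factors $1+|g_l|$, with each $g_l$ affine and bounded in the same way. Then, for all $t>0$,

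$$\mathbb E\big[e^{-|u|/t}\Pi\big]\lesssim t,\qquad \mathbb E\big[\mathbf 1\{|u|\le t|g|\}\Pi\big]\lesssim t. \tag{3}$$

To see this, write each affine function as a bounded multiple of $u$ plus a Gaussian variable independent of $u$, and integrate over $u$ first. For small $t$, the second event implies $|u|\le2t|g_0|$, where $g_0$ is the independent part of $g$. For $t\ge c$ both bounds are trivial.

## A Proofs for Expert and Router Estimation Rates

### A.1 Proof of Theorem 2.1

**Upper bound.** The $L^2$ distance is bounded, so we may assume that the numbers of experts agree and that $\delta\le c$. Changing the experts contributes $O(\rho^2)$. It remains to change the gate.

Suppose that $\delta\le(\tau+\tau')/4$, and join the gate parameters by a segment. Along it the temperature is comparable to $\tau$, and $\|w_{ij}\|\ge c$. Since $\pi_i\pi_j\le e^{-|\ell_{ij}|/\tau}$, the derivative of $f$ along the segment is at most

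$$C\sum_{i<j}|m_{ij}|\,e^{-|\ell_{ij}|/\tau}\,\frac\delta\tau\Big(|g_{ij}|+\frac{|\ell_{ij}|}\tau\Big)$$

in absolute value, where each $g_{ij}$ is affine with bounded coefficients. By (3), its second moment is $O(\delta^2/\tau)$.

Suppose instead that $\delta>(\tau+\tau')/4$. By (3), setting both temperatures to zero costs $O(\tau+\tau')$ in squared distance. The two hard gates disagree only if $|\ell_{ij}|\le|\ell_{ij}-\ell'_{ij}|$ for some pair, which costs $O(\delta)$. This proves the upper bound.

**Lower bound: global part.** We use the compactness and Fatou scheme of Nguyen, Akbarian and Ho (2024), with an added rescaling at $\tau=0$. Suppose that $\mathcal D(G_n,G_n')>0$ and

$$\mathbb E\min\{(f_{G_n}-f_{G_n'})^2,1\}=o\big(\mathcal D(G_n,G_n')\big). \tag{4}$$

Each pair involves at most $4k$ slope vectors, so by rotational invariance we may take $d=4k$. The class is then compact, and we pass to subsequences freely. Convergence of parameters implies almost everywhere convergence of regression functions. Since $\mathcal D$ is bounded, Proposition C.2(i) shows that, after relabeling, $G_n$ and $G_n'$ converge to the same model $G$.

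With this labeling, put $h_n=\tau_n+\tau_n'+\delta_n$ and $D_n=\rho_n^2+\delta_n^2/h_n$. The left side of (4) is $o(D_n)$.

**Lower bound: local part with $\tau>0$.** Here $D_n\asymp\|G_n-G_n'\|^2$, and the normalized differences converge to a unit vector $\dot G$. By (A.2), it has centered logits and satisfies $\langle W,\dot W\rangle=0$. By Fatou's lemma, the derivative of $f_G$ in the direction $\dot G$ vanishes. This contradicts Proposition C.2(ii).

**Lower bound: local part with $\tau=0$.** Now $h_n\to0$. We integrate only over bounded sets, on which the truncation in (4) changes only constants.

*Step 1: experts.* Take a small ball on which $\ell_j$ exceeds all other logits by a positive margin. On it the gate is Lipschitz in its parameters near $G$, because $\tau^{-2}e^{-c/\tau}$ is bounded. Thus

$$f_{G_n}-f_{G_n'}=m_{n,j}-m_{n,j}'+o(\rho_n)+O(\delta_n).$$

Since $\delta_n^2\le h_nD_n=o(D_n)$, integrating and summing over $j$ gives $\rho_n^2=o(D_n)$. Therefore $\delta_n>0$ and $D_n\sim h_n\theta_n^2$, where $\theta_n=\delta_n/h_n\in(0,1]$. In particular, $\rho_n+\delta_n=o(\theta_n)$.

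*Step 2: gate.* Let $(\dot W,\dot\beta,\dot\tau)$ be the unit limit of $(W_n'-W_n,\beta_n'-\beta_n,\tau_n'-\tau_n)/\delta_n$. Let $\theta,\alpha,\alpha'$ be the limits of $\theta_n$, $\tau_n/h_n$ and $\tau_n'/h_n$.

Fix $i\ne j$. Take a small ball $B$ in the hyperplane $\{\ell_{ij}=0\}$ on which these two logits exceed the others by a positive margin. With $f^{ij}=m_j+\sigma(\ell_{ij}/\tau)m_{ij}$, we have

$$f=f^{ij}+\sum_{l\ne i,j}\pi_l(m_l-f^{ij}).$$

Near $B$, the last sum is Lipschitz in the parameters, for the same reason as in Step 1.

For $z\in B$ and bounded $t$, let $x_n(z,t)$ be the point of $z+\mathbb Rw_{ij}$ at which $\ell_{n,ij}=h_nt$. This change of variables has Jacobian comparable to $h_n$. By (A.4), $m_{ij}\ne0$ almost everywhere on $B$. Hence (4) gives, along a subsequence and for almost every $(z,t)\in B\times\mathbb R$,

$$\frac1{\theta_n}\Big[\sigma\Big(\frac{\ell'_{n,ij}(x_n)}{\tau_n'}\Big)-\sigma\Big(\frac{h_nt}{\tau_n}\Big)\Big]\to0,\qquad\text{where}\quad \frac{\ell'_{n,ij}(x_n)}{h_n}=t+\theta_n\big(\dot\ell_{ij}(z)+o(1)\big).$$

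If $\theta>0$, the distribution functions $\sigma(t/\alpha)$ and $\sigma((t+\theta\dot\ell_{ij}(z))/\alpha')$ coincide. Then $\dot\ell_{ij}(z)=0$ and $\dot\tau=(\alpha'-\alpha)/\theta=0$. If $\theta=0$, then $\alpha=\alpha'=1/2$ and the limit is $\sigma'(2t)(2\dot\ell_{ij}(z)-4t\dot\tau)$, which gives the same conclusion.

Thus each $\dot\ell_{ij}$ is a multiple of $\ell_{ij}$. By Lemma C.1, $(\dot W,\dot\beta)=\lambda(W,\beta)$, and $\langle W,\dot W\rangle=0$ forces $\lambda=0$. The unit vector $(\dot W,\dot\beta,\dot\tau)$ is therefore zero, a contradiction. ∎

### A.2 Proof of Theorem 2.2

Put $r=d/n$.

**Step 1: counting.** We claim that, for $T\ge1$,

$$\#\{G\in\mathcal N_n:\mathcal D(G,G_*)\le Tr\}\le(CT)^{Cd}. \tag{5}$$

By Theorem 2.1, two net points with equally many experts satisfy, under any labeling, either $\rho\ge c\sqrt r$ or $\delta\ge c(\sqrt{r\tau}+r)$. Comparing volumes in dimension $O(d)$ gives $|\mathcal N_n|\le(C/r)^{Cd}$. This proves (5) when $Tr\ge1$.

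Let $Tr<1$ and $R=\sqrt{r\tau_*}+r$. By (1), the points being counted lie within $\sqrt{Tr}$ of $G_*$ in the expert parameters, and within $CTR$ in the gate parameters. Also $\tau_*\lesssim\tau+Tr$, so $\sqrt{r\tau}+r\gtrsim R/\sqrt T$. In the norm $\max\{\rho/\sqrt r,\ \delta\sqrt T/R\}$, these points are $c$-separated and lie in a ball of radius $CT^{3/2}$. This proves (5).

**Step 2: deviations.** Let $Q(G)=\sum_t[(Y_t-f_G(X_t))^2-(Y_t-f_{G_*}(X_t))^2]$. Integrating out the noise and using Theorem 2.1,

$$\mathbb Ee^{-Q(G)/(4\nu)}=\big(\mathbb Ee^{-(f_G-f_{G_*})^2/(8\nu)}\big)^n\le e^{-cn\mathcal D(G,G_*)}.$$

By maximality, some net point $G_1$ is within $\sqrt r$ of the truth in $L^2$, and so $\mathbb E|Q(G_1)|\le d+2\sqrt{\nu d}$. For a small constant $c_1$, it follows that $Q(\widehat G_n)\le c_1Td$ except with probability $C/T$.

By (5) and Markov's inequality, the probability that some net point with $\mathcal D>Tr$ has $Q\le c_1Td$ is at most

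$$\sum_{l\ge0}(C2^{l+1}T)^{Cd}\exp\big(c_1Td/(4\nu)-c2^lTd\big).$$

This is at most $C/T$ once $T$ exceeds a constant. For smaller $T$ the claim is trivial. ∎

### A.3 Proof of Theorem 2.3

Choose $e^{cd}$ unit vectors $v$, pairwise at least $1/2$ apart and orthogonal to all slopes of $G_0$. For the experts, replace every $a_j$ by $a_j+c_1\sqrt{d/n}\,v$. For the router, replace $W$ by $\sqrt{1-\lambda^2}\,W+\lambda vz^\top$, where $z$ is a fixed unit vector with zero sum and $\lambda=c_1(\sqrt{\tau d/n}+d/n)$.

For small $c_1$, both families lie in $\mathcal G_k(2K)$. Their members are separated at the claimed scales under every relabeling, because the $w_j$ are a constant distance apart and the perturbations are orthogonal to the original slopes. By Theorem 2.1, each sample law has Kullback–Leibler divergence

$$n\,\mathbb E(f_G-f_{G_0})^2/(2\nu)\le Cc_1d$$

from that of $G_0$. Fano's inequality completes the proof. ∎

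## B Proofs for Temperature Estimation Rates

### B.1 Proof of Theorem 3.2

**Step 1: the pilot.** Put $r=d/n\le d^{-\eta}$. Given the first block,

$$\mathbb E|\hat\nu-\nu|\lesssim\mathbb E(f_{\widehat G}-f_{G_*})^2+n^{-1/2}.$$

By Theorems 2.1 and 2.2, there is a constant $T$ such that (1) and $|\hat\nu-\nu|\le T\sqrt r$ hold with probability at least $1-\epsilon/2$. We condition on the first two blocks and assume these bounds.

If $\hat\tau\ge C_1r$ and $C_1$ is large, (1) gives $|\hat\tau-\tau_*|\le\epsilon\hat\tau/2\le\epsilon\tau_*$. If $d\le d_0$, it gives $|\hat\tau-\tau_*|\le\epsilon\tau_*+Cd_0/n$. The theorem holds in both cases. In the remaining case $d$ is as large as we wish, and

$$\rho+|\hat\nu-\nu|\lesssim\sqrt r,\qquad \delta+\tau_*\lesssim r. \tag{6}$$

For a unit vector $x\in\mathcal C_{ij}$, the right inverse of $\widehat W^\top$ gives $x'$ with $\widehat W^\top x'=W^\top x$ and $\|x'-x\|\lesssim\delta$. Then $x'\in\widehat{\mathcal C}_{ij}$. The same holds with the two models exchanged. Therefore $|\hat s-s|\lesssim\sqrt r$, and $\hat\gamma=\gamma+o(1)$.

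**Step 2: the window exists.** For any pair $i\ne j$, there is $z_1\in\mathcal U$ with $\|z_1\|\le C$ at which $\hat\ell_i=\hat\ell_j$ and all other logits are lower by $3$. Note that $\|\hat w_{il}\|\le\sqrt2$ for all $l$.

In the tail case the maximizer $e$ lies in $\mathcal U$, and we take $z=z_1+\sqrt{2\hat\gamma\log d}\,e$.

In the bulk case, let $g\in\mathcal U$ be the gradient of $\hat m_{ij}$ within the hyperplane $\{\hat\ell_{ij}=0\}$. Assumption (A.4) gives $|\hat m_{ij}(z_1)|+\|g\|\ge c$. Thus one of the points $z=z_1\pm g/\|g\|$, or $z=z_1$ if $g=0$, satisfies (2) and $|\hat m_{ij}(z)|\ge c$. A small $c_0$ keeps $|\hat m_{ij}|\ge c/2$ on the window.

Put $\varpi=1$ in the bulk case and $\varpi=d^{-\hat\gamma}$ in the tail case. The vector $PX^\circ$ is standard Gaussian, with a bounded center, in an affine space of dimension at most $2k$ that contains $z$. Hence, for each fixed $c'>0$,

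$$\mathbb P(\|PX^\circ-z\|\le c')=\varpi d^{o(1)}. \tag{7}$$

**Step 3: the scores.** In both cases $\chi\Lambda$ is bounded. For $|\mu|\le CL$ and $v\in[1/K,K]$, the function $\Psi(x,\mu,v)$ is $O(L)$-Lipschitz in all its arguments. We claim that

$$|\Psi(x,\mu,\nu)|\le d^{\hat\gamma-1+o(1)}\quad\text{if $\mu$ is within $d^{-\eta/3}$ of $\hat m_i(x)$ or $\hat m_j(x)$.} \tag{8}$$

In the bulk case,

$$\Psi(x,\mu,\hat\nu)=\chi(x)\sin^{2q}\big(\omega(x)(\mu-\hat m_j(x))\big),$$

which vanishes to order $2q$ at both expert outputs. Since $\partial_v\Psi=\frac12\partial_\mu^2\Psi$, all derivatives in $(\mu,v)$ of total order less than $q$ vanish there. Taylor's theorem and (6) bound the left side of (8) by $Cd^{-q\eta/3}\le C/d$.

In the tail case, $|\hat m_{ij}(x)|=\hat s\sqrt{2\hat\nu\hat\gamma\log d}+O(1)$ on the window. The score vanishes unless $\sqrt\nu|Z|\ge|\hat m_{ij}(x)|/2-2$. This event has probability $d^{-\hat\gamma\hat s^2/4+o(1)}$, and $\hat\gamma\hat s^2/4=1-\hat\gamma$. This proves (8).

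The integrand defining $\kappa$ is nonnegative and bounded. It is at least a constant when $\|PX^\circ-z\|\le c_0/2$ and $|u|\le1/L$. By (7),

$$\kappa=\varpi d^{o(1)}. \tag{9}$$

**Step 4: the mean.** Let $U=\ell_{ij}(X)$ be the true logit gap, with density $p$. Let $X_0$ be the projection of $X$ onto the true hyperplane $\{\ell_{ij}=0\}$. Then $U$ and $X_0$ are independent. Let $P'$ project onto the span of all true and estimated slopes, and let $\mathcal E=\{\|P'X_0\|\le L\}$. We have

$$\kappa\,\mathbb E\widetilde\tau=\mathbb E\big[\mathbf 1\{|\hat\ell_{ij}(X)|\le h\}\,\Psi(X,f_{G_*}(X),\nu)\big].$$

Given any value of $\hat\ell_{ij}(X)$ in $[-h,h]$, the vector $P'X$ is Gaussian, with bounded mean, covariance and dimension. So $\mathcal E^c$ contributes $O(hd^{-10})$.

On $\mathcal E$, (6) gives $\hat\ell_{ij}(X)=U+O(r(L+|U|))$. The band therefore contains $\{|U|\le\tau_*L\}$ and is contained in $\{|U|\le2h\}$. In particular, only inputs with $\|PX_0-z\|\le2c_0$ contribute. For these inputs, (2) shows that the other true logits are lower by at least $1/2$. By (6),

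$$f_{G_*}(X)=\hat m_j(X_0)+\sigma(U/\tau_*)\hat m_{ij}(X_0)+O(\sqrt rL),\qquad\|X-X_0\|\lesssim h\le\sqrt rL. \tag{10}$$

Next, $\|X^\circ-X_0\|\lesssim rL$ except with probability $d^{-10}$, and $|\hat p-p(0)|\lesssim r$. Together with (7), this has two consequences. First, $\mathbb P(\|PX_0-z\|\le2c_0)\le\varpi d^{o(1)}$. Second, replacing $(\hat p,X^\circ)$ by $(p(0),X_0)$ in $\kappa$, and restricting to $\mathcal E$, changes $\kappa$ by $O(\varpi d^{-\eta/3})$.

On the layer $|U|\le\tau_*L$, substitute $U=\tau_*u$. Use (10), the Lipschitz bound for $\Psi$, and $p(\tau_*u)=p(0)+O(rL)$. The layer contributes

$$\tau_*\big(\kappa+O(\varpi d^{-\eta/3})\big).$$

On the rest of the band, $\sigma(U/\tau_*)$ is within $e^{-L}$ of $0$ or $1$, so (8) applies. That part contributes at most

$$h\,\varpi\, d^{\hat\gamma-1+o(1)}=\varpi\, d^{\hat\gamma+o(1)}/n$$

in absolute value. Dividing by (9),

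$$|\mathbb E\widetilde\tau-\tau_*|\le o(1)\,\tau_*+b,\qquad b=d^{\gamma+o(1)}/n. \tag{11}$$

**Step 5: the variance.** In the bulk case, the summands are bounded and the band has probability $O(h)$. Hence

$$\operatorname{Var}\widetilde\tau\lesssim h/(n\kappa^2)=d^{1+o(1)}/n^2.$$

In the tail case, the summands lie in $[0,1]$, so $\operatorname{Var}\widetilde\tau\le3\,\mathbb E\widetilde\tau/(n\kappa)$. After enlarging the $o(1)$ in $b$, both variances are at most $(\tau_*+b)b$.

By Chebyshev's inequality and (11), $|\widetilde\tau-\tau_*|\le\epsilon\tau_*+Cb$ with probability at least $1-\epsilon/2$, provided that $d_0$ is large. Finally, $b\le d^{\gamma+\eta}/n$ for large $d$. ∎

### B.2 Proof of Theorem 3.3

Dividing the response by $\sqrt\nu$, we may take $\nu=1$. In this proof $k$ is the number of experts of $G_0$, and $\ell_j,m_j,s,\gamma$ refer to $G_0$. Write $X=(S,X')$, where $S\in\mathbb R^{2k}$ carries all slopes of $G_0$ and $X'\in\mathbb R^N$, with $N=d-2k$. Put

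$$L=(\log d)^2,\qquad\lambda=\frac d{nL^2}\le L^{-2}.$$

Let $V$ be an $N\times k$ matrix with independent $N(0,\lambda^2/N)$ entries. Give observation $t$ the logits

$$u_t=\ell(X_t)+v_t,\qquad v_t=V^\top X_t'.$$

Let $\mathbb Q_\tau$ be the law of the sample at temperature $\tau$, averaged over $V$.

With probability $1-o(1)$, $\|V\|_F\le2\lambda\sqrt k$. On this event, centering and rescaling the logits as in (A.2) gives a model in $\mathcal B$ with temperature between $(1-o(1))\tau$ and $\tau$. It therefore suffices to show that

$$\mathrm{TV}(\mathbb Q_\tau,\mathbb Q_0)=o(1)\quad\text{uniformly for }0<\tau\le\tau_0. \tag{12}$$

Indeed, the testing bound follows by taking $\tau=\tau_0$. An estimator with relative error at most $1/4$ would distinguish $\mathbb Q_{\tau_0}$ from $\mathbb Q_{\tau_0/2}$, so the estimation bound follows from the triangle inequality.

We will use that changing the conditional means of the responses costs, in total variation, at most the expected sum of the absolute changes.

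**Step 1: observations far from the boundaries.** Let $g_t=\min_{i\ne j}|\ell_{ij}(X_t)|$ and $A=\{t:g_t\le\lambda L\}$. This set depends only on the $S_t$. For $t\notin A$, replace the mean of $Y_t$ by the output of the unperturbed hard router, in both experiments. The change is at most

$$C(1+\|S_t\|)\big(e^{-g_t/(2\tau)}+\mathbf 1\{\|v_t\|_\infty>g_t/4\}\big).$$

For large $d$ we have $\tau\le\lambda$. Given $S_t$ and any $V$ with $\|V\|_F\le2\lambda\sqrt k$, the expectation of this bound is at most $C(1+\|S_t\|)e^{-cg_t/\lambda}$. By (3), the sum over $t\notin A$ has expectation $O(n\lambda e^{-cL/2})=o(1)$. After this replacement, the responses outside $A$ depend on neither $V$ nor $\tau$.

**Step 2: independent logits.** By (3),

$$\mathbb E\sum_{t\in A}(1+\|S_t\|)\lesssim n\lambda L=d/L, \tag{13}$$

so $|A|\le N/16$ with probability $1-o(1)$. Given the $S_t$, the matrix $X_A'$ with rows $X_t'$, $t\in A$, is standard Gaussian. Its least singular value is at least $\sqrt N-\sqrt{|A|}-x$, except with probability $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Thus, with probability $1-o(1)$,

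$$X_A'X_A'^\top/N\succeq I/4 .$$

This event depends only on the inputs, and we restrict to it.

Given the inputs, the $k$ columns of $X_A'V$ are independent centered Gaussian vectors with covariance at least $\lambda^2I/4$. We can therefore realize their joint law as

$$v_t=R_t+\tfrac\lambda2\,\xi_t,\qquad t\in A,$$

where the $\xi_t\sim N(0,I_k)$ are independent of each other, of the inputs and of $R=(R_t)_{t\in A}$. Reveal $R$ to the statistician, which can only increase total variation. Given the inputs and $R$, the responses are now independent.

**Step 3: truncation.** For $u\in\mathbb R^k$, let $J(u)=\{j:u_j\ge\max_lu_l-\tau L\}$. For $t\in A$, replace the softmax by its renormalized restriction to $J(u_t)$. If $\|\xi_t\|_\infty>L$ or $\|v_t\|_\infty>1$, use the hard gate at $u_t$ instead.

The first change moves the weights by $O(e^{-L})$. The second occurs with probability $O(d^{-10})$, given $S_t$. By (13), the total cost is $o(1)$.

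**Step 4: one observation.** Fix the inputs, $R$ and $t\in A$, and drop the index $t$. Let $q_\tau$ and $q_0$ be the conditional densities of $Y$ in the two experiments. With $p_j=\mathbb P(\arg\max_lu_l=j)$,

$$q_0(y)=\sum_jp_j\varphi(y-m_j).$$

For $|J|\ge2$, define

$$E_J=\{J(u)=J,\ \|\xi\|_\infty\le L,\ \|v\|_\infty\le1\},\qquad D_J=\max_{i,j\in J}|m_{ij}|.$$

The two conditional means agree outside these events. Hence $q_\tau-q_0=\sum_Jr_J$, where $r_J$ is the contribution of $E_J$ and $\int|r_J|\le2\,\mathbb P(E_J)$.

On $E_J$, both means lie in the interval spanned by $\{m_j:j\in J\}$. For every $\mu$ in this interval and every $y$,

$$\varphi(y-\mu)\le e^{D_J^2/8}\max_{j\in J}\varphi(y-m_j). \tag{14}$$

Indeed, if $y$ is outside the interval, some endpoint is at least as close to $y$ as $\mu$ is. If $y$ is inside, it is within $D_J/2$ of an endpoint.

Put $M=\lfloor\lambda/(6\tau L^2)\rfloor$, which tends to infinity. We claim that

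$$p_j\ge e^{-2}M\,\mathbb P(E_J)\qquad\text{for every }j\in J. \tag{15}$$

On $E_J$, the lead $u_j-\max_{i\ne j}u_i$ lies in $[-\tau L,\tau L]$. Translate $E_J$ by adding $3l\tau L$ to $u_j$, for $l=1,\dots,M$. The translates are disjoint, and expert $j$ wins on each of them. Each translation moves $\xi_j$ by at most $1/L$. Since $|\xi_j|\le L$, it multiplies the Gaussian density by at least $e^{-2}$. This proves (15).

Combining (14) and (15) gives $|r_J|\le e^2M^{-1}e^{D_J^2/8}q_0$. For every $\theta\in[0,1]$, it follows that

$$\begin{aligned}
\int(\sqrt{q_\tau}-\sqrt{q_0})^2
&\le\int\min\Big\{|q_\tau-q_0|,\frac{(q_\tau-q_0)^2}{q_0}\Big\}
\le\int\frac{|q_\tau-q_0|^{1+\theta}}{q_0^\theta}\\
&\lesssim M^{-\theta}\sum_J\mathbb P(E_J)\,e^{\theta D_J^2/8}.
\end{aligned} \tag{16}$$

**Step 5: averaging over inputs.** Suppose that $i,j\in J(u)$ and $\|v\|_\infty\le1$. Then $w_i^\top S$ and $w_j^\top S$ are within $C$ of $\max_lw_l^\top S$. Raise these two coordinates of $W^\top S$ to the maximum, recenter, and apply the right inverse of $W^\top$ to the change. This shows that $S$ is within distance $C$ of $\mathcal C_{ij}$. By Definition 3.1,

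$$|m_{ij}(X)|\le s\|S\|+C .$$

Let $\theta_*=\min\{1,4/s^2\}$, so that $\gamma=\theta_*/(1+\theta_*)$, and take $\theta=(1-\eta)\theta_*$. Then $\theta s^2/8\le(1-\eta)/2$.

Average (16) over the inputs and $R$, and drop the restriction made in Step 2, which only increases the bound. Unconditionally, $v$ is independent of $S$. For each pair $i\ne j$ and each $v$ with $\|v\|_\infty\le1$,

$$\mathbb E_S\big[\mathbf 1\{i,j\in J(u)\}\,e^{\theta m_{ij}^2/8}\big]\lesssim\int_{|\ell_{ij}(x)+v_i-v_j|\le\tau L}e^{-\eta\|x\|^2/2+C\|x\|}\,dx\lesssim\tau L,$$

where the integral is over $\mathbb R^{2k}$.

Squared Hellinger distance is subadditive over independent observations, and it bounds the square of the total variation. By Jensen's inequality, the squared total variation between the modified experiments is at most

$$Cn\tau L\,M^{-\theta}\lesssim L^5\big(n\tau\,d^{-\theta/(1+\theta)}\big)^{1+\theta}.$$

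Finally, $\theta/(1+\theta)\ge(1-\eta)\gamma\ge\gamma-\eta/2$ and $n\tau\le d^{\gamma-\eta}$. The last display is therefore $O(L^5d^{-\eta/2})=o(1)$. This proves (12). ∎

## C Identifiability of the Dense-to-sparse Gating Mixture of Experts

**Lemma C.1.** *Let $G\in\mathcal G_k(K)$. If affine functions $g_j$ sum to zero and $g_{ij}=\lambda_{ij}\ell_{ij}$ for all $i\ne j$, then $g_j=\lambda\ell_j$ for a single $\lambda$. The same holds for vectors, with $w_j$ in place of $\ell_j$.*

*Proof.* For distinct $i,j,l$, the identity $g_{ij}+g_{jl}=g_{il}$ gives

$$(\lambda_{ij}-\lambda_{il})w_{ij}+(\lambda_{jl}-\lambda_{il})w_{jl}=0.$$

The two vectors are independent by (A.3), so all $\lambda_{ij}$ are equal. Both families sum to zero, and the claim follows. ∎

**Proposition C.2.** *Let $G,G'\in\mathcal G_k(K)$.*

*(i) If $f_G=f_{G'}$ almost everywhere, then $G=G'$ up to relabeling.*

*(ii) Let $\tau>0$, and let $\dot G$ be a direction with $\sum_j\dot\ell_j=0$ and $\langle W,\dot W\rangle=0$. If the derivative of $f_G$ in this direction vanishes almost everywhere, then $\dot G=0$.*

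*Proof.* (i) If $j$ is the unique maximizer of $w_j^\top e$, then $(f_G-m_j)(x+te)\to0$ as $t\to\infty$. Take $t$ along the integers and $x$ outside a null set. An affine function of $t$ that tends to zero vanishes identically, so for generic $e$ the two models select the same affine function.

By (A.3), each expert is selected on a nonempty open cone. By (A.4), the experts within a model are distinct. After relabeling, the two models therefore have the same experts and the same cones. Every two cones share a facet, so $w_{ij}'$ is a positive multiple of $w_{ij}$. Lemma C.1 and (A.2) give $W'=W$.

Now take $e$ with $w_i^\top e=w_j^\top e>w_l^\top e$ for all other $l$. For almost every $x$,

$$\big[\sigma(\ell_{ij}(x)/\tau)-\sigma(\ell'_{ij}(x)/\tau')\big]\,m_{ij}(x+te)\to0 .$$

The bracket must vanish wherever $m_{ij}(x)\ne0$. Since $w_{ij}=w'_{ij}$, this gives $\tau=\tau'$ and $\beta_{ij}=\beta'_{ij}$, including when a temperature is zero. Centering gives $\beta=\beta'$.

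(ii) Put $g_j=\dot\ell_j/\tau-\dot\tau\ell_j/\tau^2$. The derivative is

$$\sum_j\pi_j\dot m_j+\sum_{i<j}\pi_i\pi_j\,m_{ij}\,g_{ij},$$

and by continuity it vanishes everywhere. Along a ray $x+te$ with a unique maximizer $j$, all other weights decay exponentially. Thus $\dot m_j(x+te)\to0$, and so $\dot m_j=0$.

Along a ray on which exactly $i$ and $j$ tie for the maximum, $\pi_i\pi_j$ has a positive limit and all other products decay exponentially. The polynomial $t\mapsto(m_{ij}g_{ij})(x+te)$ therefore vanishes. Since $m_{ij}\not\equiv0$, we get $g_{ij}=0$.

The $g_j$ sum to zero, so $\dot\ell_j=(\dot\tau/\tau)\ell_j$ for all $j$. The condition $\langle W,\dot W\rangle=0$ then forces $\dot\tau=0$, and hence $\dot G=0$. ∎
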